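# Binding Propagation through Weak Constraints: A Dichotomy for the Price of a Bound Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

The *price* of a bound goal is the difference in cost between the best stable model satisfying the goal and the best stable model overall. This paper classifies the data complexity of prices for guess-and-check programs having one monadic disjunctive rule and guarded strong and weak constraints, with weights taken from the database. For every such program and goal, the price is either computable in polynomial time or NP-hard under Turing reductions, according to a decidable criterion.

A price can be tractable even though the optimum is NP-hard. One algorithm covers all the queries satisfying the criterion. It computes a magic set of values from a feasible solution, and subtracts two linear relaxations restricted to that set. Neither relaxation need be exact, but their errors cancel. The underlying result is a dichotomy for every fixed rational linear combination of optima of finite-domain valued constraint satisfaction problems, with feasible solutions supplied. A dichotomy for brave reasoning follows when the database can reward the goal.

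## 1 Introduction

Disjunctive Datalog under stable model semantics (Eiter *et al.*, 1997) gives a uniform way of writing optimization problems. Disjunctive rules guess a candidate, strong constraints discard the illegal candidates, and weak constraints assign costs to the others (Buccafurri *et al.*, 2000). Often the user does not need a whole optimal model, but only an answer about a few given constants.

(Greco *et al.*, 2005) extended the Magic-Set technique to programs with strong constraints, in order to make such *bound* queries cheaper than the problem containing them. On graph problems, their savings come from connected components which the bindings do not reach. For weak constraints they observed that the rewriting optimizes locally rather than globally, and they left the extension open. Behind their work lies a question which does not depend on any rewriting: *when does a binding make a query to a hard optimization problem easy, and what has to be computed in that case?*

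This paper answers the question for the *price* of the goal, that is, the extra cost of making it true. Computing the price amounts to deciding, for a given tolerance $t$, whether the goal holds in some stable model within $t$ of the optimum. The programs considered guess one of finitely many colors for each node, and each of their constraints is guarded by a weighted database fact.

The price is the difference of two optima. Both may be NP-hard while their hard parts cancel, so a classification of the optima does not classify the prices.

### *1.1 Contributions*

The contributions are the following. NP-hardness is always meant under polynomial-time Turing reductions.

- For every program of the above form and every goal, the price is computable in polynomial time or NP-hard. The criterion is decidable (Theorem 3).
- One algorithm, consisting of binding propagation followed by two linear programs, handles all queries satisfying the criterion (Theorem 1). If P $\neq$ NP, these are all the tractable ones.
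- The same dichotomy holds for every fixed rational linear combination of optima of finite-domain valued constraint satisfaction problems (VCSPs), when feasible solutions are supplied (Theorem 2 and Corollary 1).
- Brave reasoning over optimal models is classified for those programs of the above form in which the database can reward the goal (Corollary 2). Without such a reward, it is not classified here.

### *1.2 Related Work on Queries with Constraints*

#### 1.2.1 Rewriting Techniques

The Magic-Set technique is due to (Bancilhon *et al.*, 1986). After (Greco *et al.*, 2005), it was developed for programs with negation (Faber *et al.*, 2007), super-coherent programs (Alviano & Faber, 2011) and stratified disjunctive programs (Alviano *et al.*, 2012). These methods follow dependencies between atoms. The propagation used here follows algebraic properties of the optimal models, and it is an algorithm rather than a Datalog rewriting.

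#### 1.2.2 Classification Results

(Bienvenu *et al.*, 2014) relate monadic disjunctive Datalog to constraint satisfaction problems (CSPs), whose dichotomy was proved in (Bulatov, 2017; Zhuk, 2020).

The closest result is the dichotomy for a *single* VCSP optimum (Thapper & Živný, 2016; Kozik & Ochremiak, 2015; Kolmogorov *et al.*, 2017). The last of these papers removes infeasible values and then solves one linear program, which is exact. The algorithm below follows that design. Its correctness needs a different proof, since the linear programs may now be inexact. The VCSP dichotomy is not used.

(Creignou *et al.*, 2023) classify brave reasoning over cardinality-minimal models for Boolean constraint languages. (Guzmán-Pro & Martin, 2025) classify CSPs whose inputs are promised to satisfy another CSP. Their exponential structures are related to the structure of Lemma 2.

(Rafiey *et al.*, 2026) classify ideal membership for CSPs. They extend cyclic operations multilinearly and reduce modulo a prime, a device also used in Step 2 of Lemma 4. Their hardness proof, like that of Proposition 3, starts from a minimal witness.

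Lemma 1 is a form of the standard indicator construction (Cohen *et al.*, 2013). The correspondence between fractional solutions and covers in Theorem 1 is also known (Vontobel & Koetter, 2005).

### *1.3 Plan of the Paper*

Section 2 introduces programs, prices and templates. Section 3 gives the criterion, the hardness proof and the algorithm. Section 4 proves that the errors of the two relaxations cancel. Section 5 derives the dichotomies, and Section 6 concludes.

## 2 Preliminaries

### *2.1 Guess-and-Check Programs*

*Definition 1*

A *guess-and-check program* $\mathcal P$ consists of the rule
$$p_1(X)\vee\cdots\vee p_d(X)\leftarrow node(X)$$
and of finitely many strong and weak constraints, respectively of the forms
$$\leftarrow e(X_1,\dots,X_k,W),L_1,\dots,L_n \qquad\qquad \Leftarrow e(X_1,\dots,X_k,W),L_1,\dots,L_n\ \ [W].$$
Here $e$ is a base predicate, $k\ge1$, the arguments of $e$ are distinct variables, and each $L_i$ is an atom $p_a(X_j)$ or its negation. A *database* consists of facts $node(c)$ and $e(c_1,\dots,c_k,w)$, where the $c_j$ are nodes and $w\geq0$ is an integer written in binary. □

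The stable models correspond to the colorings of the nodes by $[d]=\{1,\dots,d\}$ which violate no strong constraint. Each violated ground instance of each weak constraint adds its weight to the *cost* of the model.

*Definition 2*

A *query* is a pair $\mathcal Q=\langle\Phi,\mathcal P\rangle$. The *goal* $\Phi(Y_1,\dots,Y_r)$, with $r\ge1$, is a Boolean combination of atoms $p_a(Y_j)$ which is satisfied by a nonempty set $U\subseteq[d]^r$ of color tuples.

Given a database and a tuple $\bar c$ of nodes, the *price* is the least cost of a stable model satisfying $\Phi(\bar c)$ minus the least cost of a stable model. It is $\infty$ if no stable model satisfies $\Phi(\bar c)$. □

The query is fixed, while the database and the binding $\bar c$ form the input.

*Example 1*

Let the colors be light red, dark red, light blue and dark blue, and consider the program

```
lr(X) ∨ dr(X) ∨ lb(X) ∨ db(X) ← node(X).
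⇐ edge(X,Y,W), p(X), p'(Y). [W]     for p, p' of the same shade
⇐ link(X,Y,W), p(X), p'(Y). [W]     for p, p' of different hue
⇐ wantsRed(X,W), p(X).      [W]     for p blue
⇐ wantsBlue(X,W), p(X).     [W]     for p red
```

The optimum is NP-hard, since `edge` facts encode Max-Cut. For the goal `lr(c)`, propagation through rules and constraints reaches every node connected to `c`. However, shades and hues can be optimized independently, and exchanging light and dark everywhere costs nothing. Hence the price is the difference of two minimum cuts. □

### *2.2 Templates and Invariant Relations*

A *template* $\mathbf B$ consists of a finite domain $A$ and finitely many cost functions $e:A^k\to\mathbb Q\cup\{\infty\}$. The set of tuples on which $e$ is finite is denoted by $\operatorname{dom}e$. An *instance* $I$ consists of a finite set $V$ of variables and a list of *terms* $(e,\bar v,w)$, with $\bar v\in V^k$ and $w\geq0$ rational. The cost of $s\in A^V$ is $\sum w\cdot e(s(\bar v))$, where $0\cdot\infty=\infty$. The assignments of finite cost form the set $Sol(I)$ of *solutions*, and the cheapest solutions form $Opt(I)$.

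The *clone* of $\mathbf B$ is the set of operations on $A$ which, applied coordinatewise, preserve $Opt(I)$ for every $I$. It contains the projections and is closed under composition. A relation is *invariant* if the clone preserves it. Invariant relations are closed under conjunction and projection. Taking zero weights shows that $Sol(I)$ and $\operatorname{dom}e$ are invariant.

The least invariant relation containing the tuples $x$ and $z$ is denoted by $\langle x,z\rangle$, and similarly for $\langle x\rangle$. Its elements are the tuples $f(x,z)$ with $f$ in the clone.

*Lemma 1*

1. *For each nonempty invariant $R\subseteq A^X$ there are an instance $I_R$ and variables $(t_i)_{i\in X}$, not necessarily distinct, such that $R=\{(s(t_i))_{i\in X}\mid s\in Opt(I_R)\}$.*
2. *If $\Omega\subseteq Sol(I)$ is invariant, then so is the set of its cheapest elements.*
3. *Membership in the clone is decidable.*

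**Proof.** Let $f:A^n\to A$ be outside the clone, as witnessed by $s_1,\dots,s_n\in Opt(I)$. Rename each variable $v$ of $I$ as $(s_1(v),\dots,s_n(v))$. This gives an instance on the variable set $A^n$ in which the projections are optimal and $f$ is not. Conversely, such an instance shows that $f$ is outside the clone. For each of the finitely many sets of terms, the existence of suitable weights is a system of linear inequalities. This proves Item 3.

Take the sum of one such instance for each $n$-ary $f$ outside the clone. The projections are optimal for all summands, so the optimal solutions of the sum are exactly the $n$-ary members of the clone. For $R=\{r^1,\dots,r^n\}$, the choice $t_i=(r^1_i,\dots,r^n_i)$ gives Item 1.

To *attach* $N\cdot I_R$ to variables $(v_i)$ means to add a fresh copy of $I_R$, with weights multiplied by $N$, and to identify $t_i$ with $v_i$. Attach $N\cdot I_\Omega$ to the variables of $I$. For large $N$, the optimal solutions restrict exactly to the cheapest elements of $\Omega$. This proves Item 2. □

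A function is *definable* if it is built from cost functions and invariant relations, read as $\{0,\infty\}$-valued functions, by nonnegative linear combinations, addition of constants, identification of variables and minimization over variables. By Lemma 1, the minimizers of a definable function which is finite somewhere form an invariant relation.

A *polymorphism* of a relational structure is an operation preserving its relations. It is *cyclic* if it has arity at least 2 and is unchanged by cyclic shifts of its arguments. Apart from linear programming, only the following published result is needed (Bulatov *et al.*, 2005; Barto & Kozik, 2012; Bulatov, 2017; Zhuk, 2020).

*Fact 1*

Let $\mathbf S$ be a finite structure with finitely many relations. If $\mathbf S$ has a cyclic polymorphism, then it has one of every prime arity larger than its domain, and a polynomial-time algorithm finds a solution to any satisfiable instance of $\mathrm{CSP}(\mathbf S)$. Otherwise $\mathrm{CSP}(\mathbf S)$ is NP-complete. □

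## 3 Binding Propagation for Pairs of Templates

Let $\mathbf B_1,\mathbf B_2$ be templates with the same function symbols. Their *product* $\mathbf B$ has domain $A=A_1\times A_2$, and its costs are the sums of the two costs. Let $\mathcal C$ be its clone. Unless stated otherwise, solutions and invariant relations refer to $\mathbf B$. For an instance having a solution, let
$$\Delta(I)=opt_{\mathbf B_1}(I)-opt_{\mathbf B_2}(I),$$
where $opt$ denotes the least cost.

*Proposition 1*

*For each query one can construct $\mathbf B_1,\mathbf B_2$ such that computing the price is polynomial-time Turing equivalent to the following problem: decide whether $I$ has a $\mathbf B_1$-solution and, if so, compute $\Delta(I)$. Every $\mathbf B_1$-solution is a $\mathbf B_2$-solution, and the reductions translate between $\mathbf B_1$-solutions and stable models satisfying the goal.*

**Proof.** Let $A_1=[d]\times U$ and $A_2=[d]\times[d]^r$. Thus a value $(a,u)$ is a color together with a copy of the colors of $\bar c$. For a base predicate $e$, the cost of $((a_1,u_1),\dots,(a_k,u_k))$ is $\infty$ if the $u_i$ are not all equal or $\bar a$ violates a strong constraint on $e$. Otherwise it is the number of weak constraints on $e$ violated by $\bar a$. Add $\{0,\infty\}$-valued functions $same$, requiring $u_1=u_2$, and $arg_j$, requiring $a=u(j)$.

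Given a database, use its facts as terms, and add $arg_j(c_j)$ for all $j$ and $same(c_1,c)$ for all nodes $c$. The $\mathbf B_2$-solutions correspond to the stable models, with the same costs. The $\mathbf B_1$-solutions correspond to those satisfying the goal.

Conversely, solvability and $\Delta$ can be computed componentwise, so let $I$ be connected. All variables then carry the same $u$ in any solution. Add nodes $c_1,\dots,c_r$, identify $v$ with $c_j$ for each term $arg_j(v)$, and delete the $same$ and $arg$ terms. Clear denominators and merge repeated terms by adding their weights. The resulting database has the same correspondence with $I$, up to the scaling of costs. □

Each set $Opt(I)$ is a product. By Lemma 1, every nonempty invariant relation is therefore a product $\Omega^1\times\Omega^2$. For such an $\Omega\subseteq Sol(I)$, let $\Delta(I,\Omega)$ be the least $\mathbf B_1$-cost on $\Omega^1$ minus the least $\mathbf B_2$-cost on $\Omega^2$. This is the difference of the two costs of any cheapest element of $\Omega$. Hence, for invariant $\Omega'\subseteq\Omega$,
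$$\Omega'\text{ contains a cheapest element of }\Omega\ \Longrightarrow\ \Delta(I,\Omega')=\Delta(I,\Omega).\tag{1}$$

The next definition says where bindings are propagated. Informally, $x\rightsquigarrow z$ means that knowing a solution with values $x$ makes it easy to search for one with values $z$.

*Definition 3*

An operation $F(y_0;y_1,\dots,y_p)$ is *$p$-cyclic* if it is unchanged by cyclic shifts of $y_1,\dots,y_p$. For tuples $x,z\in A^V$, write $x\rightsquigarrow z$ if for every prime $p>|A|^2$ there is a $p$-cyclic $F\in\mathcal C$ with $F(x;z,\dots,z)=z$. □

This relation passes to subtuples, and in particular to single coordinates. Let $\mathbf S_{x,z}$ be the structure on $A^2$ having the singletons $\{(x(v),z(v))\}$, for $v\in V$, and the relations
$$R_{\bar a}=\{((a_1,b_1),\dots,(a_k,b_k))\mid \bar b\in R\}\qquad(R\text{ invariant},\ \bar a\in R).$$
A *finite reduct* of $\mathbf S_{x,z}$ keeps only finitely many of its relations.

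*Lemma 2*

*We have $x\rightsquigarrow z$ if, and only if, every finite reduct of $\mathbf S_{x,z}$ has a cyclic polymorphism. It suffices to check Definition 3 for one prime $p>|A|^2$.*

**Proof.** Given a cyclic $p$-ary polymorphism $f$ of $\mathbf S_{x,z}$, let $F(a;b_1,\dots,b_p)$ be the second component of $f((a,b_1),\dots,(a,b_p))$. Then $F$ is $p$-cyclic and $F(x;z,\dots,z)=z$. It preserves all invariant relations, so $F\in\mathcal C$. Conversely, given $F$, let $f$ return $(a,F(a;\bar b))$ when all first components equal $a$, and a fixed pair otherwise. This is a cyclic polymorphism.

There are finitely many $p$-ary operations on $A^2$. Hence $\mathbf S_{x,z}$ has a cyclic $p$-ary polymorphism exactly when all its finite reducts do. Both claims now follow from Fact 1. □

*Definition 4*

A pair $(x,z)$ of solutions of $I$ is *critical* if $\Delta(I,\langle x,z\rangle)\neq\Delta(I,\langle x\rangle)$, whereas $\Delta(I,\Omega)=\Delta(I,\langle x\rangle)$ for every invariant $\Omega$ with $x\in\Omega\subsetneq\langle x,z\rangle$.

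The pair $(\mathbf B_1,\mathbf B_2)$ is *focusable* if $x\rightsquigarrow z$ for every critical pair of every instance. □

*Example 2*

Let $\mathbf B_1$ describe the shades of Example 1: its domain is $\{0,1\}$, and an edge costs 1 if its ends are equal. Let $\mathbf B_2$ have one element and zero costs. The clone consists of the projections and their negations. On a single edge, $x=(0,0)$ and $z=(0,1)$ form a critical pair. A $p$-cyclic member of the clone depends only on $y_0$, so $x\not\rightsquigarrow z$. In contrast, $(\mathbf B_1,\mathbf B_1)$ has no critical pairs and is focusable. □

*Proposition 2*

*It is decidable whether a pair of templates is focusable.*

**Proof.** All tuples of $\langle x,z\rangle$ agree on variables having the same pair $(x(v),z(v))$. Identifying such variables affects neither criticality nor $x\rightsquigarrow z$. Thus only instances with at most $|A|^2$ variables matter.

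After repeated terms are merged, there are finitely many choices for the terms, $x$ and $z$. For each choice, Lemmas 1 and 2 allow us to compute the invariant subsets of $\langle x,z\rangle$ and to decide $x\rightsquigarrow z$. Criticality is then a Boolean combination of linear inequalities in the weights. □

*Proposition 3*

*If $(\mathbf B_1,\mathbf B_2)$ is not focusable, then computing $\Delta$ is NP-hard, even when a solution is supplied.*

**Proof.** Fix an instance $I$ on variables $V$ with a critical pair $(x,z)$ such that $x\not\rightsquigarrow z$. By Lemma 2 and Fact 1, some finite reduct $\mathbf S$ of $\mathbf S_{x,z}$ has an NP-complete CSP.

Let $\varphi$ be an instance of $\mathrm{CSP}(\mathbf S)$ without unconstrained variables. Each constraint prescribes the first components of its variables. Reject if two prescriptions conflict, or if a variable is subject to two different singletons. Otherwise let $a_y$ be the first component prescribed for $y$.

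Build $J$ from $I$ and the variables of $\varphi$ as follows.

- Attach $N\cdot I_{\langle x,z\rangle}$ to $V$.
- For each constraint $R_{\bar a}(\bar y)$, attach $N\cdot I_R$ to $\bar y$.
- Identify each variable subject to a singleton $\{(x(v),z(v))\}$ with such a $v$.

Consider the assignments satisfying all the attached relations, and let $\Omega$ be their projection to $V$. One of them is $x$ extended by $y\mapsto a_y$, and it yields a solution of $J$. Hence $\Omega$ is invariant and $x\in\Omega\subseteq\langle x,z\rangle$. Moreover,
$$\varphi\text{ is satisfiable}\iff z\in\Omega\iff\Delta(I,\Omega)\ne\Delta(I,\langle x\rangle).$$

The finite costs of the fixed instance $I$ are bounded, and only finitely many instances $I_R$ are used. So, for a large constant $N$, every optimal solution of $J$ is optimal on each attached copy. Therefore
$$\Delta(J)=\Delta(I,\Omega)+N\sum\Delta(I_R),$$
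where the sum is over the attached copies and is known. Thus $\Delta(J)$ decides $\varphi$. □

For focusable pairs, only the solutions reached by propagation matter.

*Lemma 3*

*Let the pair be focusable, and let $\Omega'\subseteq\Omega\subseteq Sol(I)$ be nonempty and invariant. Suppose that $x\in\Omega'$, $z\in\Omega$ and $x\rightsquigarrow z$ imply $z\in\Omega'$. Then $\Delta(I,\Omega')=\Delta(I,\Omega)$.*

**Proof.** Suppose not, and let $x$ be cheapest in $\Omega'$. By (1), $\Delta(I,\langle x\rangle)=\Delta(I,\Omega')\neq\Delta(I,\Omega)$. Choose a minimal invariant $\Omega''$ with $x\in\Omega''\subseteq\Omega$ and $\Delta(I,\Omega'')\ne\Delta(I,\langle x\rangle)$. Let $z$ be cheapest in $\Omega''$.

By (1) and minimality, $\Omega''=\langle x,z\rangle$. So $(x,z)$ is critical, whence $z\in\Omega'$ and $\Omega''\subseteq\Omega'$. But then $x$ is cheapest in $\Omega''$, contradicting (1). □

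The algorithm is shown in Figure 1. It builds a *magic set* $M_v=M_v^1\times M_v^2$ for each variable and then solves two linear programs.

For $i=1,2$, the program $LP_i$ has a probability distribution $\mu_v$ on $M_v^i$ for each variable $v$. For each term $\alpha=(e,(v_1,\dots,v_k),w)$ it has a distribution $\mu_\alpha$ on $\operatorname{dom}e^{\mathbf B_i}\cap\prod_jM^i_{v_j}$, whose $j$-th marginal must be $\mu_{v_j}$. It minimizes $\sum_\alpha w\sum_t\mu_\alpha(t)e^{\mathbf B_i}(t)$. Its optimal value is also denoted by $LP_i$.

```
Input:  an instance I and a solution x0;
Output: Δ(I);
begin
  X := {x0};            // M_v always denotes { x(v) | x ∈ X }
  repeat
    (a) if f ∈ C has arity n ≤ |A|, x1,...,xn ∈ X
           and f(x1,...,xn)(v) ∉ M_v for some v
        then insert f(x1,...,xn) into X;
    (b) if x ∈ X, b ∉ M_v, x(v) ⇝ b
           and I has a solution s with s(v) = b
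        then insert one such s into X;
  until X does not change;
  return LP_1 − LP_2;
end.
```

Fig. 1. **Algorithm** *Magic_Price*

*Proposition 4*

*Magic_Price runs in polynomial time. On termination each $M_v$ is invariant, and each $b\in M_v$ is the value at $v$ of an element of $\Omega_M=Sol(I)\cap\prod_vM_v$. If the pair is focusable, then $\Delta(I,\Omega_M)=\Delta(I)$.*

**Proof.** Each insertion enlarges some $M_v$, so there are at most $|A||V|$ insertions. The search in (b) is a CSP over a fixed finite reduct of $\mathbf S_{x(v),b}$: impose $(\operatorname{dom}e)_{x(\bar v)}$ for each term $(e,\bar v,w)$, and the singleton at $v$. It takes polynomial time by Lemma 2 and Fact 1.

Rule (a) makes $M_v$ invariant, since identifying repeated arguments reduces any arity to at most $|A|$. The second claim holds because $X\subseteq\Omega_M$.

Finally, let $x\in\Omega_M$, $z\in Sol(I)$ and $x\rightsquigarrow z$. Then $x(v)\in M_v$ and $x(v)\rightsquigarrow z(v)$, so rule (b) gives $z(v)\in M_v$ for all $v$. Lemma 3 applies. □

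## 4 Cancellation of the Relaxation Errors

It remains to prove that $LP_1-LP_2=\Delta(I)$. The linear programs will be realized exactly on a symmetric instance having many copies of each variable. It will then be shown that merging these copies preserves $\Delta$, although it may change both optima.

### *4.1 Symmetric Relations*

This subsection concerns an arbitrary template $(S;g)$ with one cost function $g$ which is **finite on all constant tuples**. Let $\mathcal K$ be its clone. Here invariance and definability refer to $(S;g)$. A *congruence* of an invariant set is an invariant equivalence relation on it.

Constant assignments are solutions of every instance, so Lemma 1 gives:

**(Z)** Every nonempty invariant relation is the zero set of a definable function $\rho\ge0$ which is finite on constant tuples.

Fix a unary $h\in\mathcal K$ with range $C$ of the least possible size. Replacing $h$ by a power, assume $hh=h$. For every unary $f\in\mathcal K$, minimality implies that $hf$ permutes $C$. If this permutation has order $n$, then $f^-=(hf)^{n-1}h$ shows:

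**(C)** There is a unary $f^-\in\mathcal K$ with range $C$ such that $f^-f$ is the identity on $C$.

*Definition 5*

Let $G$ be a finite group. The *translate* of $r\in S^G$ by $\sigma\in G$ is $(r_{\sigma\gamma})_{\gamma\in G}$. A *minimal $G$-relation* is a subset of $S^G$ which is minimal among those that are nonempty, invariant and closed under translation. Its *value set* is its projection to any coordinate. □

The minimizers of a definable function form an invariant relation. Hence, for a minimal $G$-relation $R$:

**(M)** A definable function which is finite on $R$ and unchanged by translations is constant on $R$.

*Lemma 4*

*Let $R$ be a minimal $G$-relation with value set $T$, and let $a,b\in T$. Let $\theta$ be maximal among the congruences of $T$ not containing $(a,b)$. Suppose that for infinitely many primes $p$ there is a $p$-cyclic $F\in\mathcal K$ with*
$$F(a;a,\dots,a)\mathrel\theta a,\qquad F(a;b,\dots,b)\mathrel\theta b.$$
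*If $\phi:T\to\mathbb Q$ is constant on $\theta$-classes and $\sum_\gamma\phi(r_\gamma)$ is constant on $R$, then $\phi(a)=\phi(b)$.*

**Proof.** Scale $\phi$ to be integer-valued. Fix a large $p$ and a corresponding $F$; the finitely many lower bounds on $p$ appear below. Let
$$G_0=\{\gamma\in G\mid r_1\mathrel\theta r_\gamma\text{ for all }r\in R\},$$
which contains the identity $1$. Write $[u]$ for the $\theta$-class of $u$. For a formal integer combination $\xi$ of tuples of $R$, let $[\xi]_\gamma$ be obtained by replacing each tuple $r$ with $[r_\gamma]$.

*Step 1. For each $\gamma\notin G_0$ there is a combination $\xi^\gamma$ with $[\xi^\gamma]_1=[b]-[a]$ and $[\xi^\gamma]_\gamma=0$.*

Let $E=\{(r_1,r_\gamma)\mid r\in R\}$, so that $E\not\subseteq\theta$. Take $\rho$ for $R$ as in (Z). For $u,u',v\in T$ put
$$\eta(u,v)=\min\{\rho(t)\mid t_1\mathrel\theta u,\ t_\gamma\mathrel\theta v\},$$
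$$dist(u,u')=\min\sum_{i=1}^{n}\big(\eta(u_{i-1},v_i)+\eta(u_i,v_i)\big).$$
The second minimum is over all sequences $u=u_0,\dots,u_n=u'$ and $v_1,\dots,v_n$ in $T$.

Every $u$ has some $v$ with $\eta(u,v)=0$. Therefore $n=|T|$ suffices, and $dist$ is definable. It is symmetric, satisfies the triangle inequality and vanishes on $\theta$. It is finite on $E$, because $dist(u,v)\le\eta(u,v)+\eta(v,v)$.

It is enough to prove $dist(a,b)=0$. Indeed, this provides $a=u_0,\dots,u_n=b$ and tuples $r^i,s^i\in R$ with $r^i_1\mathrel\theta u_{i-1}$, $s^i_1\mathrel\theta u_i$ and $r^i_\gamma\mathrel\theta s^i_\gamma$. One can then take $\xi^\gamma=\sum_i(s^i-r^i)$.

First, for every $m\geq1$ the following relation of shortest paths is invariant:
$$P_m=\Big\{(u_0,\dots,u_m)\in T^{m+1}\ \Big|\ (u_0,u_m)\in E,\ \sum_i dist(u_{i-1},u_i)=dist(u_0,u_m)\Big\}.$$
To see this, consider a tuple $r\in R$ together with an $m$-step path from $r_\sigma$ to $r_{\sigma\gamma}$ for each $\sigma\in G$. The total length of the paths is definable. By (M), $\sum_\sigma dist(r_\sigma,r_{\sigma\gamma})$ is constant on $R$. So the minimizers consist of an arbitrary $r\in R$ with arbitrary shortest paths. Their projection to the path for $\sigma=1$ is $P_m$.

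Next, let $\Psi$ be the set of maps on $T$ of the form
$$\psi(y)=F'(d_1,\dots,d_n;y,\dots,y),$$
where $n\geq0$, $d_j\in T$, and $F'\in\mathcal K$ has arity $n+p$ and is cyclic in its last $p$ arguments. We claim that
$$dist(\psi(u),\psi(v))=0\qquad\text{for all }\psi\in\Psi\text{ and }(u,v)\in E.\tag{2}$$

Let $q=|G|$, and let $K$ be the largest finite value of $dist$. Require $p\varepsilon>qK$ for every positive value $\varepsilon$ of $dist$.

Each $r\in R$ gives a closed walk $(r_{\gamma^i})_{i\in\mathbb Z_q}$ in the digraph $E$. Assign to argument $j\leq n$ of $F'$ such a walk starting at $d_j$. Assign to all of the last $p$ arguments the same walk, starting with $u,v$. A *move* advances one argument by one step on its walk. Its *length* is the distance between the values of $F'$ before and after it.

A *round* moves each of the $m=n+p$ arguments once. During a round, from any position and in any order, every argument runs through a tuple of $P_m$. Hence so does the value of $F'$. The length of a round is thus at most $K$ and independent of the order.

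Two consecutive moves of different arguments can be completed to a round. Exchanging them therefore preserves their total length. It follows that the length of any sequence of moves from the initial position depends only on how often each argument is moved.

Let $\beta_j$ be the length of $q$ moves of argument $j$ from the initial position. These moves return to that position. Comparison with $q$ rounds gives $\sum_j\beta_j\le qK$. By cyclicity the last $p$ of the $\beta_j$ are equal, so they are zero by the choice of $p$.

Consequently, moving each of the last $p$ arguments $q$ times has length zero in any order. Choose an order which begins by moving each of them once. These first moves take the value from $\psi(u)$ to $\psi(v)$, which proves (2).

Now let $\kappa$ relate $u,v\in T$ when $dist(\psi(u),\psi(v))=0$ for all $\psi\in\Psi$. This is an equivalence relation. The set $\Psi$ is closed under precomposition with the maps $y\mapsto f(\bar d,y)$, where $f\in\mathcal K$ and $\bar d$ is a tuple over $T$. Changing one argument at a time shows that $\kappa$ is a congruence.

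It contains $\theta$, and it contains $E$ by (2). So it is strictly larger than $\theta$, and maximality gives $(a,b)\in\kappa$. Taking $\psi(y)=F(a;y,\dots,y)$ yields $dist(a,b)=0$.

*Step 2. Reduction modulo $p$.*

Choose $r,s\in R$ with $r_1=a$ and $s_1=b$. The map $F(r;\cdot,\dots,\cdot)$ sends $R^p$ to $R$. Extend it multilinearly to formal combinations. Require $p>|G|$ and $p$ odd. Apply the map to a list containing every $\xi^\gamma$ with $\gamma\notin G_0$, padded with copies of $s-r$, and call the result $\xi$.

The operation $F$ acts coordinatewise and preserves $\theta$. Therefore $[\xi]_\gamma=0$ for $\gamma\notin G_0$, while for $\gamma\in G_0$
$$[\xi]_\gamma=[\xi]_1=\sum_{w\in\{a,b\}^p}(-1)^{\#\{i\,\mid\, w_i=a\}}\,[F(a;w)]\equiv[b]-[a]\pmod p.$$
The congruence holds because the nonconstant words fall into cyclic orbits of size $p$.

The coefficients of $\xi$ sum to zero, and $\sum_\gamma\phi(r_\gamma)$ is constant on $R$. Extending $\phi$ linearly, we obtain
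$$0=\sum_\gamma\phi([\xi]_\gamma)\equiv|G_0|\,(\phi(b)-\phi(a))\pmod p.$$
For $p>|G|\,|\phi(b)-\phi(a)|$ this forces $\phi(a)=\phi(b)$. □

*Lemma 5*

*Let $R$ be a minimal $G$-relation with value set $T$, and let $a,b\in T\cap C$. Suppose that for infinitely many primes $p$ there is a $p$-cyclic $F\in\mathcal K$ with $F(a;a,\dots,a)=a$ and $F(a;b,\dots,b)=b$. Then $a=b$.*

**Proof.** Suppose $a\ne b$, and let $\theta$ be maximal among the congruences of $T$ not containing $(a,b)$. Let $T'=\langle a\rangle\subseteq T$. There are two cases.

*Case 1: no element of $T'$ is $\theta$-related to $b$.* Take $\rho$ for $T'$ as in (Z). Being unary, it is finite everywhere. The definable function $\phi(u)=\min\{\rho(u')\mid u'\mathrel\theta u\}$ satisfies $\phi(a)=0<\phi(b)$. By (M), $\sum_\gamma\phi(r_\gamma)$ is constant on $R$. This contradicts Lemma 4.

*Case 2: some $b'\in T'$ is $\theta$-related to $b$.* Applying $h$, assume $b'\in C$. The permutations $hf|_C$, for unary $f\in\mathcal K$, form a group $H$. Let $t=(\sigma(a))_{\sigma\in H}$ and $R'=\langle t\rangle$.

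The translate of $f(t)$ by $hf'|_C$ is $fhf'(t)$, which lies in $R'$. By (C), every element of $R'$ generates $t$. Hence $R'$ is a minimal $H$-relation, with value set $T'$.

Extend the restriction of $\theta$ to a congruence $\theta'$ of $T'$ which is maximal among those not containing $(a,b')$. The element $F(a;b',\dots,b')$ lies in $T'$ and is $\theta$-related to $b'$, so it is $\theta'$-related to $b'$.

Put $\phi(u)=1$ if $h(u)\mathrel{\theta'}a$, and $\phi(u)=0$ otherwise. The sum of $\phi$ over the entries of $f(t)$ counts the $\sigma\in H$ with $hf\sigma(a)\mathrel{\theta'}a$. This number does not depend on $f$, since $hf|_C\in H$. But $\phi(a)=1$ and $\phi(b')=0$, contradicting Lemma 4 for $R'$. □

### *4.2 Query Equivalence Results*

Assume from now on in this section that $(\mathbf B_1,\mathbf B_2)$ is focusable. Instances will be allowed to contain *domain terms*, which restrict a variable to a nonempty invariant set $S=S^1\times S^2$ at no cost. By Lemma 1 this does not change $\mathcal C$. A critical pair stays critical when domain terms are deleted, so focusability is also preserved.

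*Definition 6*

Let $G$ be a finite group, and let $J$ have distinct variables $(v_\gamma)_{\gamma\in G}$, each with a domain term $S$. For $t\in S^G$, let $g_i(t)$ be the least $\mathbf B_i$-cost of an assignment agreeing with the $i$-th component of $t$ on these variables. Let $g=g_1+g_2$, and let $\ell=g_1-g_2$ on $\operatorname{dom}g$.

The variables $(v_\gamma)$ are *symmetric* in $J$ if $g$ is finite on constant tuples and unchanged by translations. □

*Lemma 6*

*If $(v_\gamma)$ are symmetric in $J$, then $\Delta(J)=\ell(b,\dots,b)$ for some $b\in S$.*

**Proof.** Take $\mathcal K$, $h$ and $C$ for the template $(S;g)$ as in Section 4.1. Any instance of $(S;g)$ can be unfolded by replacing its terms with weighted copies of $J$ and adding domain terms $S$. Its optimal solutions are the restrictions of those of the unfolded instance. Hence the operations of $\mathcal C$ restrict to members of $\mathcal K$, and every $\mathcal K$-invariant relation is $\mathcal C$-invariant.

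Choose a minimal $G$-relation $R$ among the minimizers of $g$, and let $T$ be its value set. Using $h$, choose $r\in R\cap C^G$, and put $a=r_1$. Consider the following tuples, indexed by the disjoint union of $G$ and $C$:
$$x=(a,\dots,a;\ \mathrm{id}_C),\qquad y=(r;\ \mathrm{id}_C).$$
Let $\Omega_0$ be the $\mathcal K$-invariant relation they generate. The $G$-parts of its tuples lie in $T^G\cap\operatorname{dom}g$. The cost of such a tuple is understood as the value of $g$ on its $G$-part.

Add to $J$ isolated variables indexed by $C$. For a nonempty $\mathcal K$-invariant $\Omega\subseteq\Omega_0$, let $\widehat\Omega$ be the $\mathcal C$-invariant set of solutions which restrict to a tuple of $\Omega$. Put $\delta(\Omega)=\Delta(J,\widehat\Omega)$. This is the value of $\ell$ on the $G$-part of any cheapest tuple of $\Omega$. Since $r$ minimizes $g$, we have $\delta(\Omega_0)=\Delta(J)$.

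Choose a minimal $\mathcal K$-invariant $\Omega$ with $x\in\Omega\subseteq\Omega_0$ and $\delta(\Omega)=\Delta(J)$. Let $z$ be cheapest in $\Omega$. The $C$-part of $z$ is $f|_C$ for some unary $f\in\mathcal K$. By Lemma 1, the tuple $f^-(z)$ given by (C) is also cheapest. So we may assume that $z$ has entries in $C$ and has $C$-part $\mathrm{id}_C$. By minimality, $x$ and $z$ generate $\Omega$ under $\mathcal K$.

Fix a prime $p>|A|^2$, and let
$$\Omega'=\{F(x;z,\dots,z)\mid F\in\mathcal K\text{ is }p\text{-cyclic}\}\subseteq\Omega.$$
This relation is $\mathcal K$-invariant and contains $x$.

Let $t=F(x;z,\dots,z)\in\Omega'$ and $t'=f'(x,z)\in\Omega$, with $f'\in\mathcal K$. Suppose $t\rightsquigarrow t'$, as witnessed by a $p$-cyclic $F'\in\mathcal C$. The operation
$$F'\big(F(y_0;y_1,\dots,y_p);\ f'(y_0,y_1),\dots,f'(y_0,y_p)\big)$$
is $p$-cyclic and maps $(x;z,\dots,z)$ to $t'$. Hence $t'\in\Omega'$.

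Lemma 3, applied to $\widehat{\Omega'}\subseteq\widehat\Omega$, now gives $\delta(\Omega')=\delta(\Omega)$. By minimality $\Omega'=\Omega$, so some $p$-cyclic $F\in\mathcal K$ satisfies $F(x;z,\dots,z)=z$.

The coordinate $a\in C$ gives $F(a;a,\dots,a)=a$. A coordinate $\gamma\in G$ gives $F(a;z_\gamma,\dots,z_\gamma)=z_\gamma$. As $p$ was arbitrary, Lemma 5 yields $z_\gamma=a$ for all $\gamma$. Thus $\Delta(J)=\delta(\Omega)=\ell(a,\dots,a)$. □

Lemma 6 does not say that $(b,\dots,b)$ is a cheapest constant tuple. A continuity argument removes this difficulty.

*Lemma 7*

*Let $(v_\gamma)$ be symmetric in $J$, and let $J'$ be obtained by merging them into one variable $v$. Then $\Delta(J')=\Delta(J)$.*

**Proof.** For rational $\tau\in[0,1]$, build $J_\tau$ as follows. Multiply the weights of $J$ by $1-\tau$. For each $\gamma$, add a fresh copy of $J'$ with weights multiplied by $\tau/|G|$, identifying its variable $v$ with $v_\gamma$. The functions of Definition 6 become
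$$(1-\tau)\,g_i(t)+\frac{\tau}{|G|}\sum_\gamma g_i(t_\gamma,\dots,t_\gamma).$$

Thus $(v_\gamma)$ are symmetric in $J_\tau$, and the values on constant tuples do not depend on $\tau$. By Lemma 6, $\Delta(J_\tau)$ belongs to the finite set $\{\ell(b,\dots,b)\mid b\in S\}$.

The solutions of $J_\tau$ do not depend on $\tau$ either. So $\Delta(J_\tau)$ is the difference of two minima of finitely many affine functions of $\tau$. It extends continuously to $[0,1]$, and is therefore constant.

At $\tau=0$ the two optima are those of $J$. At $\tau=1$ they are $\min_b g_i(b,\dots,b)$, attained on constant tuples, and these are the optima of $J'$. □

*Theorem 1*

*If $(\mathbf B_1,\mathbf B_2)$ is focusable, then Magic_Price returns $\Delta(I)$ for every instance $I$ and every solution $x_0$.*

**Proof.** Let $\mu$ be the product of rational optimal solutions of $LP_1$ and $LP_2$. Let $m$ be a common denominator of its entries, and let $G$ be the symmetric group on $[m]$.

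For each variable $v$, choose $\omega_v:[m]\to M_v$ whose values have frequencies $\mu_v$. For each term $\alpha=(e,(v_1,\dots,v_k),w)$, choose a table of $m$ rows with frequencies $\mu_\alpha$. Its $j$-th column has frequencies $\mu_{v_j}$. Hence, for some $\pi_{\alpha j}\in G$, its entry $(i,j)$ equals $\omega_{v_j}(\pi_{\alpha j}^{-1}(i))$ for all $i$.

Let $J$ have the variables $(v,\gamma)\in V\times G$, with domain terms $M_v$. For all $\alpha$ and $\gamma$, let it have the term
$$\big(e,\ ((v_1,\gamma\pi_{\alpha1}),\dots,(v_k,\gamma\pi_{\alpha k})),\ w\big).$$
The assignment $s(v,\gamma)=\omega_v(\gamma^{-1}(1))$ gives this term row $\gamma^{-1}(1)$ of its table. Hence $s$ has $\mathbf B_i$-cost $|G|\cdot LP_i$.

Conversely, the frequencies of any solution of $J$ are feasible for both linear programs. So $s$ is optimal, and
$$\Delta(J)=|G|\,(LP_1-LP_2).$$

Now merge the copies $(v,\gamma)$ of each variable $v$, one $v$ at a time. At each stage, left multiplication by $G$ on the unmerged variables permutes the terms. Moreover, every constant tuple over $M_v$ extends to a solution: copy a solution of $I$ provided by Proposition 4. Thus the copies of $v$ are symmetric, and Lemma 7 shows that $\Delta$ never changes.

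The final instance is $I$ restricted to $\Omega_M$, with weights multiplied by $|G|$. By Proposition 4, $LP_1-LP_2=\Delta(I,\Omega_M)=\Delta(I)$. □

## 5 Dichotomy Results

*Theorem 2*

*Fix finite-domain templates $\mathbf B_1,\mathbf B_2$ with the same symbols. Given an instance $I$ and a solution for each template, $\Delta(I)$ is computable in polynomial time if the pair is focusable, and is NP-hard to compute otherwise. The condition is decidable.*

**Proof.** Combine Propositions 2, 3 and 4 with Theorem 1. □

*Corollary 1*

*Fix finite-domain templates $\mathbf T_1,\dots,\mathbf T_n$ with the same symbols, and nonzero rationals $\lambda_1,\dots,\lambda_n$. Given $I$ and a solution for each template, computing $\sum_j\lambda_j\,opt_{\mathbf T_j}(I)$ is either feasible in polynomial time or NP-hard.*

**Proof.** Multiply the costs of $\mathbf T_j$ by $|\lambda_j|$. Let $\mathbf B_1$ be the product of the templates with $\lambda_j>0$, and $\mathbf B_2$ the product of the others. An empty product has one element and zero costs. The sum is then $\Delta(I)$. □

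*Theorem 3*

*Let $\mathcal Q$ be a query to a guess-and-check program, and let $\mathbf B_1,\mathbf B_2$ be the templates of Proposition 1. Consider the following decidable conditions:*

1. *the relations $\operatorname{dom}e^{\mathbf B_1}$ have a common cyclic polymorphism;*
2. *the pair $(\mathbf B_1,\mathbf B_2)$ is focusable.*

*If both hold, the price is computable in polynomial time. Otherwise it is NP-hard to compute. If a stable model satisfying the goal is supplied with the input, the same dichotomy holds with Condition 2 alone.*

**Proof.** If Condition 1 fails, deciding whether the price is finite is NP-hard, by Fact 1 and Proposition 1. If it holds, Fact 1 either shows that the price is infinite or provides a $\mathbf B_1$-solution, which is also a $\mathbf B_2$-solution. A supplied model provides such a solution directly. Proposition 1 and Theorem 2 give the remaining complexity claims.

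By Fact 1, Condition 1 can be checked at a single prime arity. Condition 2 is decidable by Proposition 2. □

A program *can reward* the goal $\Phi$ if it has a base predicate $bonus(Y_1,\dots,Y_r,W)$, occurring in no strong constraint, whose weak constraints charge exactly $W$ when $\Phi$ fails and nothing otherwise.

*Corollary 2*

*Let $\mathcal Q=\langle\Phi,\mathcal P\rangle$ be a query to a guess-and-check program. Each of the following problems is in P if Conditions 1 and 2 hold, and is NP-hard otherwise:*

- *given also an integer $t\geq0$, deciding whether $\Phi(\bar c)$ holds in a stable model whose cost exceeds the optimum by at most $t$;*
- *provided that $\mathcal P$ can reward $\Phi$, deciding whether $\Phi(\bar c)$ holds in an optimal stable model.*

**Proof.** The first problem asks whether the price is at most $t$. A finite price is an integer of polynomial length, so binary search makes this equivalent to computing the price.

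The second problem is the case $t=0$. Conversely, after the total weight of the facts $bonus(\bar c,\cdot)$ is raised by $t$, the goal holds in an optimal model exactly when its original price is at most $t$. □

## 6 Conclusions

For guess-and-check programs with one monadic disjunctive rule, guarded constraints and weighted facts, this paper has determined when the price of a bound goal is tractable. Assuming P $\neq$ NP, every tractable price is computed by the same method: bindings are propagated from one feasible solution, and two linear relaxations are subtracted. The hard part of the optimization never has to be solved, because it causes the same error in both relaxations.

Three cases are not settled here. The first is brave reasoning over exactly optimal models when the goal cannot be rewarded. The second is that of unweighted databases, where the algorithm remains correct but the hardness proof does not apply. The third is that of programs with unguarded constraints or further derived predicates.

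## References

Alviano, M. & Faber, W. (2011). Dynamic magic sets and super-coherent answer set programs. *AI Communications* 24(2).

Alviano, M., Faber, W., Greco, G. & Leone, N. (2012). Magic sets for disjunctive Datalog programs. *Artificial Intelligence* 187–188.

Bancilhon, F., Maier, D., Sagiv, Y. & Ullman, J. D. (1986). Magic sets and other strange ways to implement logic programs. *Proc. PODS*.

Barto, L. & Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* 8(1).

Bienvenu, M., ten Cate, B., Lutz, C. & Wolter, F. (2014). Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39(4).

Buccafurri, F., Leone, N. & Rullo, P. (2000). Enhancing disjunctive Datalog by constraints. *IEEE TKDE* 12(5).

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. *Proc. FOCS*.

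Bulatov, A., Jeavons, P. & Krokhin, A. (2005). Classifying the complexity of constraints using finite algebras. *SIAM J. Computing* 34(3).

Cohen, D., Cooper, M., Creed, P., Jeavons, P. & Živný, S. (2013). An algebraic theory of complexity for discrete optimization. *SIAM J. Computing* 42(5).

Creignou, N., Olive, F. & Schmidt, J. (2023). Complexity of reasoning with cardinality minimality conditions. arXiv:2303.01571.

Eiter, T., Gottlob, G. & Mannila, H. (1997). Disjunctive Datalog. *ACM TODS* 22(3).

Faber, W., Greco, G. & Leone, N. (2007). Magic sets and their application to data integration. *JCSS* 73(4).

Greco, G., Greco, S., Trubitsyna, I. & Zumpano, E. (2005). Optimization of bound disjunctive queries with constraints. *TPLP* 5(6). arXiv:cs/0406013.

Guzmán-Pro, S. & Martin, B. (2025). Restricted CSPs and F-free digraph algorithmics. arXiv:2502.17596.

Kolmogorov, V., Krokhin, A. & Rolínek, M. (2017). The complexity of general-valued CSPs. *SIAM J. Computing* 46(3).

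Kozik, M. & Ochremiak, J. (2015). Algebraic properties of valued constraint satisfaction problem. *Proc. ICALP*.

Rafiey, A., Soleymani, A. & Jaillet, P. (2026). A dichotomy theorem for CSP-based ideal membership. arXiv:2612.40016.

Thapper, J. & Živný, S. (2016). The complexity of finite-valued CSPs. *J. ACM* 63(4).

Vontobel, P. & Koetter, R. (2005). Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. Preprint.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *J. ACM* 67(5).
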